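# The limits of implicit exploration: Exact high-probability rates for exponential weights in linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neu (2015) showed that a small change to the loss estimates of Exp3 gives regret $O(\sqrt T\log(1/\delta))$ at all confidence levels $\delta$ at once, and asked whether the idea extends to linear bandits. We show that for exponential weights it does not in general. The obstruction applies to every linear loss estimator, every learning rate and every fixed schedule of explicit exploration. For each finite action set, the best rate such algorithms can guarantee against adaptive adversaries is $\Theta(T^{(2\kappa-1)/(3\kappa-1)})$, where $\kappa\ge1$ is an explicit geometric quantity. We also find the exact exponent for a fixed confidence level. Paths, $m$-sets and simple polytopes have $\kappa=1$, and there a linear correction of Neu's proposed estimator attains $\sqrt T$. Perfect matchings of $K_{n,n}$ have $\kappa=n/2$, so their exponent is $4/7$ for $n=3$ and tends to $2/3$.

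## 1 Introduction

In the non-stochastic linear bandit problem, a learner repeatedly chooses from a set $\mathcal A\subset\mathbb R^d$ of $N\ge2$ actions. In round $t=1,\dots,T$, an adversary picks a linear function $\ell_t:\mathcal A\to[0,1]$. The learner draws an action $V_t$ from a distribution $p_t$ and sees only $Y_t=\ell_t(V_t)$. The adversary is *adaptive*: $\ell_t$ may depend on $V_1,\dots,V_{t-1}$. The regret is
$$R_T=\sum_{t=1}^T\ell_t(V_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a).$$

When $\mathcal A$ is the standard basis, this is the multi-armed bandit problem. For that case, Neu [14] proved that exponential weights with the implicit exploration (IX) estimates of Kocák et al. [10] satisfies $R_T=O(\sqrt T\log(2/\delta))$ with probability $1-\delta$, simultaneously for all $\delta$. He proposed the extension
$$\hat\ell_t=(P_t+\gamma I)^{-1}V_tY_t,\qquad P_t=\sum_a p_t(a)aa^\top,\tag{1}$$
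and left open whether it is the right estimator for linear bandits.

The question matters because (1) is *linear* in the action. The weights then keep a product form with $d$ parameters, which makes sampling tractable for many combinatorial action sets. Known high-probability bounds of order $\sqrt T$ for exponential weights on general finite sets give up this form [4, 17].

We determine how well exponential weights can do with the best possible linear estimator. The answer depends on the action set, and is polynomially worse than $\sqrt T$ in basic examples. It is enough to add a single action, the average of the arms, to the three-armed bandit. The effect concerns high-probability bounds only, since the same family of algorithms achieves pseudo-regret $O(\sqrt T)$ on every finite action set [6].

Section 2 reviews earlier techniques and defines the algorithms and the geometric quantity that we study. Section 3 states the main lemma and derives the rates from it. Section 4 discusses the scope of the results.

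## 2 Linear and nonlinear bias

We assume that $\mathcal A$ spans $\mathbb R^d$; otherwise we work in its span. We also assume that $\mathcal A$ lies in a hyperplane that misses the origin, as is the case for arms, paths, $m$-sets and matchings. The space $\mathcal L$ of linear functions on $\mathcal A$ then contains the constants. We identify $\mathcal L$ with $\mathbb R^d$ and write $f(p)=\sum_ap(a)f(a)$. Constants $c,C$ and asymptotic notation depend only on $\mathcal A$, and $T$ is assumed large enough in terms of $\mathcal A$.

A *Gibbs distribution* has the form $\pi(a)\propto e^{-\theta(a)}$ with $\theta\in\mathcal L$. A *Gibbs learner* samples from
$$p_t=(1-\alpha_t)\pi_t+\alpha_t\mu_t,\qquad \pi_t(a)\propto e^{-\theta_t(a)}.$$
Here $\theta_t\in\mathcal L$ is an arbitrary function of the past actions and observed losses. The exploration rates $\alpha_t\in[0,1]$ and distributions $\mu_t$ are fixed before the game. Everything may depend on $T$. Taking $\theta_t=\eta_t\sum_{i<t}\hat\ell_i$ recovers exponential weights with any linear estimator and any learning rates. This includes ComBand [7], Exp2 [6], and the estimator (1) with arbitrary data-dependent tuning.

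The usual route to high-probability bounds subtracts a bonus proportional to $a^\top P_t^{-1}a$ from the estimated loss of $a$ [4, 17]. This bonus is quadratic, so the resulting algorithms are not Gibbs learners. Without a bonus, Braun and Pokutta [5] obtain $O(T^{2/3})$ for ComBand. Abernethy and Rakhlin [1] proposed replacing confidence terms by linear upper bounds, and Bacchiocchi, Cesari and Colomboni [3] recently found such a bound for exponential weights on $m$-sets. Maiti et al. [13] give a linear IX estimator for paths.

On the negative side, Dani and Hayes [8] proved an $\Omega(T^{2/3})$ bound for Exp3 with its usual estimates. That failure is repaired by changing the estimator. Audibert, Bubeck and Lugosi [2] showed that Exp2 can be suboptimal in the dimension. We know of no earlier bound that excludes the rate $\sqrt T$ for all linear estimators.

To see the difficulty, take $\mathcal A=\{e_1,e_2,e_3,\bar e\}$ with $\bar e=(e_1+e_2+e_3)/3$. For small $s$, the weights $(1,s^{3/2},s^{3/2},s)$ define a Gibbs distribution. Its mean puts weight of order $s$ on each of $e_2$ and $e_3$. However, playing $\bar e$ does not tell these two arms apart, so their difference is observed only with frequency of order $s^{3/2}$.

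The following definition measures this discrepancy in general. Let $\mathcal U=\{u\in\mathcal L:\min_a u(a)=0\}$ and $S_u(r)=\{a\in\mathcal A:u(a)\le r\}$. For $S\subseteq\mathcal A$, let $\operatorname{face}(S)$ be the set of actions in the smallest face of $\operatorname{conv}(\mathcal A)$ containing $S$. The whole polytope counts as a face.

**Definition.** A *$k$-witness* is a triple $(u,w,a^*)\in\mathcal U\times\mathcal L\times\mathcal A$ such that
$$a^*\in\operatorname{face}(S_u(1)),\qquad w(a^*)\ne0,\qquad w(a)=0\ \text{ whenever }u(a)<k.$$
The *lag* $\kappa$ of $\mathcal A$ is the largest $k$ for which a $k$-witness exists.

Appendix B.1 shows that this maximum exists, that $\kappa\ge1$, and that
$$\operatorname{face}(S_u(r))\subseteq\operatorname{span}S_u(\kappa r)\qquad\text{for all }u\in\mathcal U,\ r>0.\tag{2}$$
In particular, $\kappa=1$ exactly when every nonempty set of actions cut out by a halfspace has the same span as some face.

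## 3 Exact regret rates via the lag

Our lower bounds rest on the following trade-off between the typical regret of a Gibbs learner and the tail of its regret.

**Lemma 1.** *There are constants $c_0,C_0>0$ with the following property. Let $M\ge\sqrt T$, and suppose that a Gibbs learner satisfies $\mathbb P[R_T>M]\le1/10$ against every adaptive adversary. If*
$$C_0M(T/M)^{1/\kappa}\le x\le c_0T,$$
*then some adaptive adversary forces*
$$\mathbb P[R_T\ge x]\ge\tfrac15\exp\left(-C_0Mx^2/T^2\right).$$

The proof is in Appendix A. The adversary holds the learner near a chosen Gibbs distribution by charging it for every deviation. An unrestricted learner could explore for free, by changing its distribution while keeping its mean. A Gibbs distribution is determined by its mean, so this option is unavailable. The adversary then hides a drift in the poorly observed direction $w$.

Table 1 lists the resulting rates. Without the restriction to Gibbs learners, every exponent in the table would be $1/2$, since one can run Exp3-IX on the $N$ actions.

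| Action set | $\kappa$ | All $\delta$ at once | Fixed $\delta$ |
|---|---|---|---|
| General | $\kappa$ | $\frac{2\kappa-1}{3\kappa-1}$ | $\max\{\frac12,\frac{2\kappa-2}{3\kappa-2}\}$ |
| Paths, $m$-sets, simple polytopes | $1$ | $\frac12$ | $\frac12$ |
| $K\ge3$ arms and their average | $K/2$ | $\frac{2K-2}{3K-2}$ | $\max\{\frac12,\frac{2K-4}{3K-4}\}$ |
| Perfect matchings of $K_{n,n}$ | $n/2$ | $\frac{2n-2}{3n-2}$ | $\max\{\frac12,\frac{2n-4}{3n-4}\}$ |

*Table 1: The optimal exponent of $T$ in the high-probability regret of Gibbs learners.*

We also need the standard $\sqrt T$ lower bound. Fix $f\in\mathcal L$ with minimum $0$ and maximum $1$, and let $\ell_t=\frac12+\sigma_t(f-\frac12)$ with independent uniform signs $\sigma_t$. Then
$$R_T=\sum_t\sigma_t\big(f(V_t)-\tfrac12\big)+\tfrac12\Big|\sum_t\sigma_t\Big|,$$
so $\mathbb ER_T\ge\sqrt{T/8}$ by Khintchine's inequality, and $\mathbb ER_T^2\le T$. The Paley–Zygmund inequality gives, for every learner,
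$$\mathbb P\big[R_T>0.1\sqrt{T/8}\,\big]\ge0.81/8>1/10.\tag{3}$$

### 3.1 All confidence levels at once

Let $B_T$ be the infimum of all $B$ for which a single Gibbs learner guarantees
$$\mathbb P[R_T>B\log(2/\delta)]\le\delta$$
for all $\delta\in(0,1)$ and all adaptive adversaries. This is the form of the guarantee in [14].

**Theorem 1.** *For every action set,*
$$B_T=\Theta\big(T^{(2\kappa-1)/(3\kappa-1)}\big).$$
*The upper bound is attained with $\alpha_t=0$. In particular, $B_T=O(\sqrt T)$ if and only if $\kappa=1$.*

*Proof.* The upper bound is proved in Appendix B.3. For $\kappa=1$, the lower bound follows from (3).

Let $\kappa>1$ and $M=cT^{(2\kappa-1)/(3\kappa-1)}$, and suppose that some learner achieves $B\le M/3$. Since $\log20<3$, Lemma 1 applies with $x=C_0M(T/M)^{1/\kappa}=o(T)$. For small enough $c$,
$$\frac{C_0Mx^2}{T^2}=C_0^2c^{3-1/\kappa}\,\frac xM\le\frac{x}{2M}.$$
Combining the lemma with the assumed guarantee gives
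$$\tfrac15e^{-x/(2M)}\le\mathbb P[R_T>x/2]\le2e^{-x/M}.$$
This is impossible for large $T$, because $x/M\to\infty$. ∎

### 3.2 A fixed confidence level

The obstruction is not confined to very small $\delta$. Let $Q_T(\delta)$ be the infimum of all $x$ for which some Gibbs learner, possibly tuned using $\delta$, guarantees $\mathbb P[R_T>x]\le\delta$ against all adaptive adversaries.

**Theorem 2.** *Let $\rho=\max\{\frac12,\frac{2\kappa-2}{3\kappa-2}\}$. For all $\delta\in[1/T,1/10]$,*
$$cT^\rho\le Q_T(\delta)\le CT^\rho\log^2T.$$

*Proof.* The upper bound is proved in Appendix B.4. For $\kappa\le2$, the lower bound is (3).

Let $\kappa>2$ and $M=cT^\rho$, and suppose that a learner guarantees $\mathbb P[R_T>M]\le1/10$. For $x=C_0M(T/M)^{1/\kappa}=o(T)$, we have $Mx^2/T^2=C_0^2c^{3-2/\kappa}$. If $c$ is small, Lemma 1 gives $\mathbb P[R_T\ge x]>1/10$. This is a contradiction, since $x>M$. ∎

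### 3.3 Implicit exploration when the lag is one

The learners behind the two general upper bounds track an auxiliary distribution over all $N$ actions. Their purpose is to show that the lower bounds are tight. When $\kappa=1$, a direct correction of (1) suffices.

For each of the $J$ facets of $\operatorname{conv}(\mathcal A)$, fix $\phi_j\in\mathcal L$ that vanishes on the facet and is at least $1$ at all other actions.

**Theorem 3.** *Let $\kappa=1$ and $\gamma=T^{-1/2}$. For suitable constants $c,C$, exponential weights with learning rate $c\gamma$, no explicit exploration, and the linear estimates*
$$\tilde\ell_t=(P_t+\gamma I)^{-1}V_tY_t-C\gamma\sum_{j=1}^J\frac{\phi_j}{\phi_j(p_t)+\gamma}$$
*satisfies $R_T=O(\sqrt T\log(2/\delta))$ with probability at least $1-\delta$, for every $\delta\in(0,1)$.*

The proof is in Appendix B.3. The correction is a linear upper bound on the confidence term, in the spirit of [1, 3]. For paths and $m$-sets, the rate $\sqrt T$ is already known with explicit dependence on the dimension [13, 3]. Theorems 1 and 3 identify all action sets on which this approach can give the IX guarantee.

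### 3.4 Examples

**Theorem 4.**

1. *The perfect matchings of $K_{n,n}$ have lag $n/2$ for $n\ge3$.*
2. *For $K\ge3$ and a strictly positive probability vector $z$, the set $\{e_1,\dots,e_K,z\}$ has lag $1/\min_{i\ne j}(z_i+z_j)$.*
3. *The lag is $1$ for the vertices of a simple polytope, for the source–sink paths of an acyclic graph, and for the $m$-subsets of $[d]$.*

Simple polytopes include products of simplices and the permutahedron. By part 2, every number in $[4/7,2/3)$ is the exponent in Theorem 1 for some set of four actions. We prove part 1 here and the other parts in Appendix B.5.

*Proof of part 1.* View matchings as permutations $\sigma$ of $\mathbb Z_n$. Let $\operatorname{disp}(i,j)$ be the integer in $(-n/2,n/2]$ congruent to $j-i$. Define the linear functions
$$u(\sigma)=\frac12\sum_i|\operatorname{disp}(i,\sigma(i))|,\qquad w(\sigma)=\frac1n\sum_i\operatorname{disp}(i,\sigma(i)).$$
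Since $w$ is integer-valued, $w(\sigma)\ne0$ implies $u(\sigma)\ge n/2$.

The $n$ transpositions $(i,i+1)$ belong to $S_u(1)$. Their incidence vectors sum to $(n-2)\,\mathrm{id}+\sigma_++\sigma_-$, where $\sigma_\pm(i)=i\pm1$. Hence $\sigma_+\in\operatorname{face}(S_u(1))$. As $w(\sigma_+)=1$, the triple $(u,w,\sigma_+)$ is an $n/2$-witness.

Conversely, let $(u,w,a^*)$ be a $k$-witness with $k>1$. The matchings avoiding a given edge form a face. Therefore each of the $n$ edges of $a^*$ lies in some matching $b_i\in S_u(1)$. The multigraph $\sum_ib_i-a^*$ is bipartite and $(n-1)$-regular, so by König's theorem it is a sum of perfect matchings.

We have $w(b_i)=0$ for all $i$ and $w(a^*)\ne0$, so one of these matchings, $b$, has $w(b)\ne0$. Thus
$$n\ge\sum_iu(b_i)\ge u(a^*)+u(b)\ge2k.\qquad∎$$

## 4 Discussion

Part of the message of [14] carries over to linear bandits: a fixed schedule of explicit exploration never improves the optimal exponent of a Gibbs learner. The rate $\sqrt T$ does not carry over. When $\kappa>1$, recovering the IX guarantee requires leaving the class, for instance through nonlinear bonuses or a different sampling rule.

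Our results concern the dependence on $T$ for a fixed action set, and the constants may be large in terms of $d$. The lower bound uses an adversary that computes $\pi_t$ from the history. It therefore says nothing about oblivious adversaries, or about estimators that use randomness hidden from the adversary. It also does not cover exponential weights over the continuous convex hull. It would be interesting to know which action sets with $\kappa=1$ admit a version of Theorem 3 with constants polynomial in $d$.

## A The proof of Lemma 1

Steering the learner towards a chosen distribution is an idea used by Dani and Hayes [8] against Exp3. Noise shared by all actions, combined with a change of measure, is due to Gerchinovitz and Lattimore [9]. The particular noise below also appears in [3].

Our adversaries are randomized. This is harmless, because fixing their randomness gives ordinary adaptive adversaries. We take $c_0\le1\le C_0$, so the condition on $x$ implies $M\le x/C_0\le T/C_0$. No other constant in the proof depends on $c_0$ or $C_0$.

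**Step 1: explicit exploration is limited.** Fix $f\in\mathcal L$ with minimum $0$ and maximum $1$. For one of the constant loss functions $f$ and $1-f$, the total loss in the exploration rounds has mean $\nu\ge\frac12\sum_t\alpha_t$. This total is a sum of independent $[0,1]$-valued variables and is at most $R_T$. If $\nu\ge8$, Chebyshev's inequality shows that it exceeds $\nu/2$ with probability at least $1/2$. Hence $\nu\le\max\{8,2M\}$, and
$$\sum_t\alpha_t\le16M.\tag{4}$$

**Step 2: the noise.** Let $Z_1,\dots,Z_T$ be independent and uniform on $[0,1]$. We use losses
$$\ell_t(a)=Z_t+Z_t(1-Z_t)g_t(a),$$
where $g_t\in\mathcal L$ is a function of the learner's past observations and $|g_t|\le1/2$. These losses are linear and lie in $[0,1]$.

Given $g_t(V_t)=g$, the observation $Y_t$ has density $\varphi_g(y)=((1+g)^2-4gy)^{-1/2}$ on $[0,1]$. This density lies in $[2/3,2]$ and is uniformly Lipschitz in $g$. Bounding relative entropy by the $\chi^2$-divergence gives
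$$\mathrm{KL}(\varphi_g,\varphi_{g'})\le C(g-g')^2.\tag{5}$$
Put $X(a)=\sum_t(g_t(p_t)-g_t(a))$. Since $\mathbb E[Z_t(1-Z_t)]=1/6$, the Hoeffding–Azuma inequality gives, for each action $a$ and each $y>0$,
$$\mathbb P[R_T\le X(a)/6-y]\le e^{-y^2/(2T)}.\tag{6}$$

**Step 3: holding the learner in place.** Let $(u,w,a^*)$ be a $\kappa$-witness with $w(a^*)=1$. Put $s=(M/T)^{1/\kappa}$ and $\pi^*(a)\propto s^{u(a)}$. The normalizing sum lies in $[1,N]$, so
$$\pi^*(a)\ge s/N\ \text{ on }S_u(1),\qquad \pi^*(\{w\ne0\})\le Ns^\kappa=NM/T.\tag{7}$$

For each sign pattern in $\{-,0,+\}^{\mathcal A}$ realized by a linear function, fix one such function with absolute value at most $1/4$. Let $c_1>0$ be the smallest nonzero absolute value taken by these finitely many representatives.

The vector $\pi_t-\pi^*$ has the same sign pattern as $\log\pi_t-\log\pi^*$, which belongs to $\mathcal L$. Let $f_t$ be the representative of this pattern. Then $f_t(\pi_t)-f_t(\pi^*)\ge c_1\|\pi_t-\pi^*\|_1$. As $\|p_t-\pi_t\|_1\le2\alpha_t$ and $c_1\le1/4$,
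$$f_t(p_t)-f_t(\pi^*)\ge c_1\|p_t-\pi^*\|_1-\alpha_t.$$
Define
$$D_t=\sum_{i\le t}\|p_i-\pi^*\|_1,\qquad X^0(a)=\sum_t\big(f_t(p_t)-f_t(a)\big).$$
Both are functions of the learner's observations, and $X^0\in\mathcal L$. By (4),
$$X^0(\pi^*)\ge c_1D_T-16M.\tag{8}$$

The first adversary plays $g_t=f_t$. Denote the resulting probabilities by $\mathbb P_0$. By the hypothesis, (6) and $M\ge\sqrt T$, there is a constant $C_1$ such that the event
$$\mathcal E=\{\max_aX^0(a)\le C_1M\}$$
has $\mathbb P_0[\mathcal E]\ge1/2$. On $\mathcal E$, inequality (8) gives $D_T\le C_2M$, where $C_2=(C_1+16)/c_1$.

**Step 4: the learner cannot get far ahead of $a^*$.** Let $U$ be the uniform distribution on $S_u(1)$. Its mean lies in the relative interior of the smallest face containing $S_u(1)$. Hence some distribution $U'$ on $\mathcal A$ has the same mean and satisfies $U'(a^*)>0$.

By (7), $q^*=\pi^*+\frac sN(U'-U)$ is a distribution. It has the same mean as $\pi^*$, and $q^*(a^*)\ge cs$. On $\mathcal E$, we therefore have
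$$-16M\le X^0(\pi^*)=X^0(q^*)\le q^*(a^*)X^0(a^*)+C_1M,$$
and consequently
$$X^0(a^*)\ge-CM/s.\tag{9}$$

**Step 5: hiding a drift.** Let $\Delta=24x/T$. The second adversary plays
$$g_t=f_t-\Delta\,w\,\mathbb 1\{D_t\le C_2M\}.$$
This is admissible, since $D_t$ is known before round $t$ and $|g_t|\le1/2$ when $c_0$ is small. Denote the resulting probabilities by $\mathbb P_1$.

By (7), every history satisfies
$$\sum_{t:\,D_t\le C_2M}p_t(\{w\ne0\})\le(N+C_2)M.\tag{10}$$
By (5), (10) and the chain rule, the laws of the learner's observations satisfy $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le C\Delta^2M$. Data processing gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\ge\mathbb P_0[\mathcal E]\log\frac1{\mathbb P_1[\mathcal E]}-\log2.$$
Hence $\mathbb P_1[\mathcal E]\ge\frac14e^{-C_3Mx^2/T^2}$ for a constant $C_3$.

On $\mathcal E$, the drift is present in every round. By (9) and (10),
$$X(a^*)=X^0(a^*)+\Delta\sum_t\big(1-w(p_t)\big)\ge-CM/s+\Delta(T-CM)\ge12x.$$
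The last step holds for large $C_0$, because $M/s\le x/C_0$ and $M\le T/C_0$. Applying (6) with $y=x$ yields
$$\mathbb P_1[R_T\ge x]\ge\tfrac14e^{-C_3Mx^2/T^2}-e^{-x^2/(2T)}.$$
Finally, $x^2/T\ge C_0^2$, and $C_3M/T\le1/4$ once $C_0\ge4C_3$. For large $C_0$, the second term is thus at most $\frac1{20}e^{-C_3Mx^2/T^2}$. The lemma follows. ∎

## B Further proofs

### B.1 Basic properties of the lag

Choose $b\in S\subseteq\mathcal A$ and the zero set $O\subseteq\mathcal A$ of a linear function, such that $\operatorname{face}(S)\not\subseteq O$. Consider the linear program of maximizing $k$ over $(u,k)\in\mathcal L\times\mathbb R$, subject to
$$u\ge0,\qquad u(b)=0,\qquad u\le1\text{ on }S,\qquad u\ge k\text{ outside }O.$$
There are finitely many such programs, and a $k$-witness exists exactly when one of them has a feasible point of value $k$.

Each program is feasible, since $(0,0)$ satisfies the constraints. If one were unbounded, some $u'\ge0$ would vanish on $S$ and be positive outside $O$. This is impossible, because such a $u'$ vanishes on $\operatorname{face}(S)$. So the maximum defining $\kappa$ exists.

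If $u\in\mathcal U$ has smallest positive value $u(a^*)=1$, then $(u,u,a^*)$ is a $1$-witness. Hence $\kappa\ge1$.

To prove (2), rescale $u$ so that $r=1$. If the inclusion failed at $a^*$, some $w\in\mathcal L$ would vanish on $S_u(\kappa)$ but not at $a^*$. Since $\mathcal A$ is finite, this would give a $k$-witness with $k>\kappa$. ∎

### B.2 Tools for the upper bounds

For a distribution $p$, write $P=\sum_ap(a)aa^\top$ and $\beta_p(a)=\min\{\phi_j(p):\phi_j(a)>0\}$. Part (ii) of the next lemma is a version of the boundedness of scaled pseudoinverses [15].

**Lemma 2.**

*(i) If $\pi$ is a Gibbs distribution, each action $a$ lies in the span of $\{b:\pi(b)\ge c\beta_\pi(a)^\kappa\}$.*

*(ii) Let $p$ have full support, and let $\tau>0$ and $\gamma\ge0$. If the action $a$ lies in the span of $\{b:p(b)\ge\tau\}$, then $\|(P+\gamma I)^{-1}a\|\le C/(\tau+\gamma)$.*

*Proof.* (i) Write $\pi\propto e^{-u}$ with $u\in\mathcal U$, so that $e^{-u}/N\le\pi\le e^{-u}$. Let $\Phi=\max_{j,b}\phi_j(b)$ and $r=\log(2N\Phi/\beta_\pi(a))>0$.

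If $a\notin\operatorname{face}(S_u(r))$, some facet $j$ contains $S_u(r)$ but not $a$. Then
$$\beta_\pi(a)\le\phi_j(\pi)\le N\Phi e^{-r}=\beta_\pi(a)/2,$$
a contradiction. By (2), $a$ therefore lies in the span of $S_u(\kappa r)$, where $\pi\ge e^{-\kappa r}/N$.

(ii) For a unit vector $z$, put $v=(P+\gamma I)^{-1}z$, so that $z=\sum_bp(b)v(b)b+\gamma v$. From a fixed finite family, choose $f\in\mathcal L$ with the same signs as $v$ on $\mathcal A\cup\{e_1,\dots,e_d\}$, and with all nonzero values there at least $1$ in absolute value. Then
$$\sum_bp(b)|v(b)|\le\langle f,z\rangle\le C.$$
As $z$ is arbitrary, $\|(P+\gamma I)^{-1}b\|\le C/p(b)$ for every action $b$.

The action $a$ is a linear combination of actions with $p(b)\ge\tau$. The coefficients can be bounded by a constant, because $\mathcal A$ has finitely many subsets. This gives the bound $C/\tau$. For $\gamma>0$, the bound $C/\gamma$ is immediate. ∎

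Let $\mathbb E_t$ denote expectation given the past and $\ell_t$. For the estimate (1) with $\gamma\ge0$, we have
$$\mathbb E_t\hat\ell_t=\ell_t-\gamma(P_t+\gamma I)^{-1}\ell_t,\qquad \mathbb E_t\hat\ell_t(a)^2\le a^\top(P_t+\gamma I)^{-1}a.$$
Also $\|\ell_t\|\le C$, since $\mathcal A$ spans $\mathbb R^d$. Thus, for a suitable $C$, any function $h_t$ with $h_t(a)\ge C\|(P_t+\gamma I)^{-1}a\|$ satisfies, pointwise on $\mathcal A$,
$$|\hat\ell_t|\le h_t,\qquad\mathbb E_t\hat\ell_t^{\,2}\le h_t,\qquad|\mathbb E_t\hat\ell_t-\ell_t|\le\gamma h_t.\tag{11}$$

The next lemma shows how well a Gibbs distribution can imitate an arbitrary one.

**Lemma 3.** *Let $0<\varepsilon\le1/N$ and let $q$ have full support. There is a Gibbs distribution $p$ such that $|\ell(p)-\ell(q)|\le2N\varepsilon$ for every linear $\ell:\mathcal A\to[0,1]$, and*
$$\|P^{-1}a\|\le\frac{C}{\max\{q(a)^\kappa,\varepsilon\}}\qquad\text{for all }a\in\mathcal A.$$

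*Proof.* Every point in the relative interior of $\operatorname{conv}(\mathcal A)$ is the mean of a Gibbs distribution [16, Theorem 3.3]. Let $\pi$ be the one with the same mean as $q$. Since $\phi_j(\pi)=\phi_j(q)$, we have $\beta_\pi(a)\ge q(a)$.

Consider the polyhedron of all $v\in\mathcal L$ satisfying
$$v(b)=\log\pi(b)\ \text{ if }\pi(b)\ge\varepsilon,\qquad v(b)\le\log\varepsilon\ \text{ otherwise}.$$
It contains $\log\pi$ and contains no line, so it has a vertex $v$. Let $p=e^v/Z$, where $Z=\sum_be^{v(b)}$. We have $\|e^v-\pi\|_1\le N\varepsilon$. Hence $|Z-1|\le N\varepsilon$ and $\|p-\pi\|_1\le2N\varepsilon$, which proves the first claim.

The actions whose constraints are tight at $v$ span $\mathbb R^d$, and they satisfy $p(b)\ge\varepsilon/2$. By Lemma 2(ii), $\|P^{-1}a\|\le C/\varepsilon$.

By Lemma 2(i), $a$ is also spanned by actions with $\pi(b)\ge cq(a)^\kappa$. If $cq(a)^\kappa\ge\varepsilon$, these actions satisfy $p(b)\ge\pi(b)/2$. In that case Lemma 2(ii) gives $\|P^{-1}a\|\le C/q(a)^\kappa$. ∎

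The last tool is the usual analysis of exponential weights with a bonus, as in [4, 17].

**Lemma 4.** *Let $0<\eta\le\gamma\le1/2$. Suppose that some estimates $\hat\ell_t$ satisfy (11), where $h_t$ is determined before round $t$ and $\eta h_t\le1/2$. Put $\tilde\ell_t=\hat\ell_t-2\gamma h_t$ and $q_t\propto\exp(-\eta\sum_{i<t}\tilde\ell_i)$. If $h_t(q_t)\le H$ always, then with probability at least $1-\delta$,*
$$\sum_t\ell_t(q_t)-\min_a\sum_t\ell_t(a)\le\frac{2\log(2N/\delta)}\eta+7\gamma HT.$$

*Proof.* We use $e^y\le1+y+y^2$ for $|y|\le1$. By (11),
$$\mathbb E_te^{\eta\hat\ell_t(a)}\le1+\eta\ell_t(a)+2\eta\gamma h_t(a),$$
so $\mathbb E_te^{\eta(\tilde\ell_t(a)-\ell_t(a))}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\eta\sum_t\big(\tilde\ell_t(a)-\ell_t(a)\big)\le\log(2N/\delta)\quad\text{for all }a.$$

Next, let $W_t=\sum_aq_t(a)e^{-\eta\tilde\ell_t(a)}$. We have $\eta|\tilde\ell_t|\le1$ and $\mathbb E_t\tilde\ell_t\ge\ell_t-3\gamma h_t$. Moreover,
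$$\eta\,\mathbb E_t\tilde\ell_t^{\,2}\le\eta(2h_t+8\gamma^2h_t^2)\le4\gamma h_t.$$
Therefore $\mathbb E_tW_t\le\exp(-\eta\ell_t(q_t)+7\eta\gamma H)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\eta\sum_t\ell_t(q_t)\le-\sum_t\log W_t+7\eta\gamma HT+\log(2/\delta).$$
The product of the $W_t$ telescopes, giving $-\sum_t\log W_t\le\log N+\eta\sum_t\tilde\ell_t(a)$ for every $a$. Combining these bounds proves the lemma. ∎

### B.3 The upper bound in Theorem 1, and the proof of Theorem 3

For Theorem 1, put $\varepsilon=T^{-\kappa/(3\kappa-1)}$ and $M=\varepsilon T$. Then $M\ge\sqrt T\ge1/\varepsilon$ and $\varepsilon^{1/\kappa-1}=M^2/T$.

The learner maintains $q_t$ as in Lemma 4, and samples from the Gibbs distribution $p_t$ that Lemma 3 assigns to $q_t$. It uses the unbiased estimates $\hat\ell_t=P_t^{-1}V_tY_t$, together with
$$h_t(a)=\frac{C_4}{\max\{q_t(a)^\kappa,\varepsilon\}},\qquad\eta=\gamma=\frac1{2C_4M}.$$
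For a large constant $C_4$, condition (11) holds and $\eta h_t\le1/2$. Since $\max\{y^\kappa,\varepsilon\}\ge y\,\varepsilon^{1-1/\kappa}$, we may take $H=C_4NM^2/T$.

Lemma 4 bounds the regret of the sequence $(q_t)$ by $O(M\log(2/\delta))$. Replacing $q_t$ by $p_t$ costs at most $2NM$. By the Hoeffding–Azuma inequality, replacing $\ell_t(p_t)$ by $\ell_t(V_t)$ costs $O(\sqrt{T\log(2/\delta)})$. No parameter depends on $\delta$, so $B_T=O(M)$. ∎

For Theorem 3, use the estimate (1) with $\gamma=T^{-1/2}$, and set
$$h_t=C_5\sum_j\frac{\phi_j}{\phi_j(p_t)+\gamma}.$$
This function is linear, so $q_t$ is a Gibbs distribution and we can play $p_t=q_t$. We have $h_t(a)\ge C_5/(\beta_{p_t}(a)+\gamma)$. Since $\kappa=1$, Lemma 2 shows that (11) holds for a large constant $C_5$.

Also $h_t(p_t)\le C_5J$ and $h_t\le C_5J\Phi/\gamma$. Lemma 4 with $\eta=\gamma/(2C_5J\Phi)$, followed by the Hoeffding–Azuma inequality, gives the result. ∎

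### B.4 The upper bound in Theorem 2

It suffices to treat $\delta=1/T$. We use a log-barrier with a bonus that is paid whenever a probability reaches a new minimum. This is a variant of the technique of Lee et al. [12].

Put $k=\max\{\kappa,2\}$, $\varepsilon=T^{-k/(3k-2)}$, $M=\varepsilon T=T^\rho$ and $\lambda=C_6M\log T$. Let $\Omega$ be the set of distributions on $\mathcal A$ with all entries at least $1/T$. Define
$$q_t=\arg\min_{q\in\Omega}\Big\{\sum_{i<t}\tilde\ell_i(q)+4\lambda\sum_a\log\frac1{q(a)}\Big\},\qquad\tilde\ell_t=\hat\ell_t-b_t,$$
where
$$b_t=\lambda(G_t-G_{t-1}),\qquad G_0=0,\qquad G_t(a)=\max_{i\le t}\frac1{q_i(a)}.$$
The learner samples from the distribution $p_t$ that Lemma 3 assigns to $q_t$, and uses $\hat\ell_t=P_t^{-1}V_tY_t$.

**Concentration.** By Lemma 3 and (11),
$$|\hat\ell_t(a)|\le C/\varepsilon\le CM,\qquad q_t(a)^2\,\mathbb E_t\hat\ell_t(a)^2\le C\varepsilon^{2/k-1}=CM^2/T.$$
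Freedman's inequality states that a martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $v$, leaves $[-y,y]$ with probability at most $2\exp(-y^2/(2v+2by))$.

Take $C_6$ large, so that in particular $|\hat\ell_t|\le\lambda$. With probability at least $1-3N/T^2$, the following then hold for all $a$ and $t$:
$$\Big|\sum_{i\le t}\frac{(\hat\ell_i-\ell_i)(a)}{G_i(a)}\Big|\le\frac\lambda2,\qquad\Big|\sum_{i\le t}q_i(a)(\hat\ell_i-\ell_i)(a)\Big|\le\lambda,\qquad\sum_{i\le t}q_i(a)^2\hat\ell_i(a)^2\le\lambda^2.\tag{12}$$
The first bound uses $1/G_i\le q_i$. The third uses that each summand, and the sum of their conditional means, is at most $CM^2$. We work on this event.

**The comparator.** Since $G_t(a)$ is nondecreasing in $t$, summation by parts in the first bound of (12) gives
$$\sum_t(\hat\ell_t-\ell_t)(a)\le\lambda G_T(a)=\sum_tb_t(a).$$
Thus $\sum_t\tilde\ell_t(a)\le\sum_t\ell_t(a)$ for every $a$. Let $v\in\Omega$ put the largest possible mass on a best action. Then
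$$\sum_t\tilde\ell_t(v)\le\min_a\sum_t\ell_t(a)+N.\tag{13}$$

**The learner.** We have $q_tb_t=\lambda(1-G_{t-1}/G_t)\le\lambda$ pointwise. As $1\le G_t\le T$ for $t\ge1$, this implies $\sum_tq_t(a)b_t(a)\le\lambda(1+\log T)$. With the second bound of (12), we get
$$\sum_t\ell_t(q_t)\le\sum_t\tilde\ell_t(q_t)+O(\lambda\log T).\tag{14}$$

**The estimated regret.** For a convex regularizer $F$ with Bregman divergence $D_F$, follow-the-regularized-leader satisfies [11, Theorem 28.5]
$$\sum_t\big(\tilde\ell_t(q_t)-\tilde\ell_t(v)\big)\le F(v)-F(q_1)+\sum_t\big[\tilde\ell_t(q_t)-\tilde\ell_t(q_{t+1})-D_F(q_{t+1},q_t)\big].$$
For our regularizer, $F(v)-F(q_1)\le4\lambda N\log T$.

Put $y=q_t(a)\tilde\ell_t(a)/(4\lambda)$, so that $|y|\le1/2$. Maximizing over $q_{t+1}(a)>0$ shows that coordinate $a$ contributes at most $4\lambda(y-\log(1+y))\le4\lambda y^2$ to the bracket. By (12) and the bounds on $q_tb_t$,
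$$\sum_tq_t(a)^2\tilde\ell_t(a)^2\le2\lambda^2+2\lambda^2(1+\log T).$$
The estimated regret is therefore $O(\lambda\log T)$.

Together with (13) and (14), this bounds the regret of $(q_t)$ by $O(M\log^2T)$. Passing to $p_t$ and then to $V_t$ costs $2NM+O(\sqrt{T\log T})$, except with probability $T^{-2}$. The total failure probability is at most $(3N+1)/T^2\le1/T$. ∎

### B.5 The remaining parts of Theorem 4

**Part 2.** Let the pair $i\ne j$ minimize $z_i+z_j$, and put $k=1/(z_i+z_j)>1$. Take $u(a)=k(a_i+a_j)$ and $w(a)=z_ja_i-z_ia_j$. Then $u(z)=1$ and $w(z)=0$. Since $z$ lies in the relative interior of the simplex, $(u,w,e_i)$ is a $k$-witness.

Conversely, take a $k'$-witness $(u,w,a^*)$ with $k'>1$. If $z\notin S_u(1)$, then $S_u(1)$ is a proper subset of the vertices. It then equals $\operatorname{face}(S_u(1))$, which forces $w(a^*)=0$. Hence $z\in S_u(1)$ and $w(z)=0$. It follows that $w$ is nonzero at two vertices $e_{i'}$ and $e_{j'}$, so
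$$1\ge u(z)\ge k'(z_{i'}+z_{j'})\ge k'/k.$$

**Part 3.** It suffices to prove $\operatorname{face}(S)\subseteq\operatorname{span}S$ for every $S=S_u(1)$.

*Simple polytopes.* The set $S$ is connected in the graph of the polytope. Indeed, the minimizers of $u$ form a face, and every other vertex has a neighbor with a smaller value. List $S$ so that each vertex after the first is adjacent to an earlier one.

We claim that each initial segment has the same span as some face $F$. This is clear for one vertex, and it is unaffected by adding a vertex of $F$. If the next vertex is outside $F$, it is adjacent to a vertex of $F$. Since the polytope is simple, this edge and $F$ lie in a face of dimension $\dim F+1$, which has the required span. The claim for the whole of $S$ gives the inclusion.

*Paths.* Regard $u$ as a system of edge lengths. For each vertex $v$, fix a shortest path $\operatorname{pre}(v)$ from the source to $v$ and a shortest path $\operatorname{suf}(v)$ from $v$ to the sink. For every source–sink path $a$,
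$$a=\sum_{e=(v,v')\in a}\big(\operatorname{pre}(v)+e+\operatorname{suf}(v')\big)-\sum_{v\text{ internal to }a}\big(\operatorname{pre}(v)+\operatorname{suf}(v)\big).$$
If $a\in\operatorname{face}(S)$, each of its edges lies on some path in $S$. Each term on the right is a shortest source–sink path through an edge or a vertex of $a$, and so belongs to $S$.

*$m$-sets.* Order the coordinates so that $u_1\le\dots\le u_d$. Then $[m]\in S$, and we may assume $|S|>1$.

If a member of $S$ omits $i\le m$, then $S$ contains the best set omitting $i$. Hence $e_{m+1}-e_i\in\operatorname{span}S$. Similarly, if a member contains $j>m$, then $e_j-e_m\in\operatorname{span}S$. Since $S$ contains a second-best set, $e_{m+1}-e_m\in\operatorname{span}S$ as well.

So $\operatorname{span}S$ contains $e_i-e_j$ for any two coordinates that vary over $S$. An action in $\operatorname{face}(S)$ differs from $[m]$ only in such coordinates, and the differences sum to zero. It therefore lies in $\operatorname{span}S$. ∎
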